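# Permanent Overestimation in Q-Learning: A Sign-Separated Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum in the Q-learning update favors positive errors. Recent work captures this through separate upper bounds on the positive and negative parts of the error, but upper bounds do not determine the sign of a run. This paper asks whether noisy Q-learning can overestimate every action value at all large times, with probability one and from every initial table. We answer the question for step sizes of order $c/k$.

Each optimal policy has a decay rate; let $\lambda_+\le\lambda_-$ be the smallest and the largest. If $c\lambda_+<1/2\le c\lambda_-$ and the optimal policies induce irreducible chains, then $k^{c\lambda_+}(Q_k-Q^*)$ converges almost surely to a strictly positive vector. Under a spectral condition that holds for all discount factors near one, we also classify every other gain $c$. Below this window, the final sign is random and selects the convergence exponent. Above it, every sign pattern recurs. At the upper endpoint, ties replace the classical Gaussian limit by either a half-normal limit or a deterministic positive error of order $(\log k)/\sqrt k$.

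## 1 Introduction

Q-learning (Watkins and Dayan 1992) estimates optimal action values by bootstrapping from the largest current estimate, and this is known to bias the estimates upward (Thrun and Schwartz 1993; van Hasselt 2010). Lee (2026a) gave the bias a dynamical form. For a constant step size, the negative part of the error is bounded using the fastest linear mode of an optimal policy, while the positive part is bounded using a possibly slower switching system. That paper stresses that the asymmetry is one between upper bounds. Yet in its one-state example with zero rewards, a suitably initialized error enters the positive orthant and stays there.

We ask when this happens on *almost every noisy run, from every initial table*. It cannot be expected with a constant step size, since long stretches of unfavorable samples recur. We therefore consider steps of order $c/k$. As a motivating case, add fair $\pm1$ rewards to Lee's example.

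- For $c=1$, some runs converge from above like $k^{-0.01}$, and the others converge from below like $k^{-0.09}$.
- For $50/9\le c<50$, almost every run eventually overestimates both action values forever.
- For $c\ge50$, the error changes sign infinitely often.

We prove this picture for general Markov decision processes (MDPs), with thresholds set by the fastest and slowest optimal modes.

Earlier sharp results for harmonic steps concern the case in which these two modes coincide. Devraj and Meyn (2020) identify the threshold $1/2$ for the mean-square rate when the optimal policy is unique. Zhang (2016) gives limit theorems below, at and above this threshold for stochastic approximation with a differentiable drift. Wang (2026) proves an almost sure limit for the accumulated maximization residual when the optimal policy is unique and the gain is above the threshold. There, only finitely many residuals are nonzero, and their effect is smaller than the Gaussian fluctuations.

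Results that allow ties include the almost sure upper bounds of Szepesvári (1998), the worst-case lower bounds in expectation of Li et al. (2024), and the stationary bias for constant steps of Zhang et al. (2024). Kersting (1978) obtained non-normal weak limits for scalar Robbins–Monro processes. To our knowledge, the window of almost sure overestimation, the random exponent and the two critical laws below are new.

The analysis approximates the rescaled error by a switching diffusion, in the spirit of the linear approximation of Zhang (2016). We take the lower comparison systems and the exact switching representation from Lee (2026a, 2026b). Two further observations drive the proofs. A lower comparison that switches once, from the fastest mode to the slowest, forces the error upward. Also, the left Perron vector of an optimal mode controls the whole Bellman-max residual, which turns comparison inequalities into exact limits. We work with i.i.d. observations and then extend most of the results to a single trajectory.

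## 2 Preliminaries

### 2.1 Notation

Vector inequalities and maxima are entrywise, and $x>0$ means that every entry is positive. We write $x^\pm=\max\{\pm x,0\}$. The $i$th basis vector is $\mathbf 1_i$, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes a deterministic constant that may change between lines. Constants in almost sure $O(\cdot)$ statements may be random.

A *driver* is a continuous path $N:[0,\infty)\to\mathbb R^n$ with $N(0)=0$ and $N(t)=O(1+t)$. Integrals against $dN$ are defined by integration by parts. We write $N\simeq N'$ if $N(t)-N'(t)$ converges exponentially fast to a finite limit.

### 2.2 Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite, let $n=|\mathcal S||\mathcal A|$, and let $\gamma\in(0,1)$. A pair $i=(s,a)$ produces a bounded reward $r$ and a next state $s'$ from a fixed joint law. The transition matrix is $P\in\mathbb R^{n\times|\mathcal S|}$. For a table $Q$ and a deterministic policy $\pi$, set
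$$
V_Q(s)=\max_aQ(s,a),\qquad F(Q)(i)=\mathbb E[r+\gamma V_Q(s')\mid i],\qquad (\Pi^\pi Q)(s)=Q(s,\pi(s)).
$$
Let $Q^*$ be the fixed point of $F$ and $V^*=V_{Q^*}$. Let $\Phi^*(s)$ be the set of maximizers of $Q^*(s,\cdot)$. The set $\Theta^*$ of optimal policies consists of all $\pi$ with $\pi(s)\in\Phi^*(s)$ for every $s$.

### 2.3 Q-Learning

The samples $(i_k,r_{k+1},s_k')$, $k\ge0$, are i.i.d. with $\mathbb P(i_k=i)=d_i$. The update and its error are
$$
Q_{k+1}=Q_k+\alpha_k\bigl(r_{k+1}+\gamma V_{Q_k}(s'_k)-Q_k(i_k)\bigr)\mathbf 1_{i_k},\qquad e_k=Q_k-Q^*.
$$
Fix $c>0$ and $k_0\ge c$, and let $\nu_k(i)$ count the visits to $i$ before time $k$. We treat two schedules together.

- The *global clock* uses $\alpha_k=c/(k+k_0)$. Here we put $c_i=c$ and $\bar d_i=d_i$.
- The *local clock* uses $\alpha_k=c/(\nu_k(i_k)+k_0)$. Here we put $c_i=c/d_i$ and $\bar d_i=1$.

Let $\bar D=\operatorname{diag}(\bar d_i)$, with extreme entries $\bar d_{\min}$ and $\bar d_{\max}$. The noise $\xi_k=r_{k+1}+\gamma V^*(s'_k)-Q^*(i_k)$ has mean zero given $i_k=i$. Call its conditional variance $\sigma_i^2$, and set $\Sigma=\operatorname{diag}(c_i^2d_i\sigma_i^2)$.

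**Assumption 1.** Throughout, $d_i>0$ and $\sigma_i>0$ for every pair $i$. The table $Q_0$ is deterministic and otherwise arbitrary.

### 2.4 Optimal Modes and Their Rates

For $\pi\in\Theta^*$, let $G_\pi=\bar D(I-\gamma P\Pi^\pi)$, and let $\lambda_\pi$ be the smallest real part of its eigenvalues. By Perron–Frobenius theory, $\lambda_\pi$ is an eigenvalue with a nonnegative left eigenvector, and
$$
0<\lambda_\pi\le\min\{\bar d_{\min},(1-\gamma)\bar d_{\max}\}. \tag{1}
$$
Define
$$
\lambda_+=\min_{\pi\in\Theta^*}\lambda_\pi,\qquad \lambda_-=\max_{\pi\in\Theta^*}\lambda_\pi,\qquad c_\pm=\frac1{2\lambda_\pm}.
$$
The subscript indicates the sign of the error that the rate governs, and $c_-\le c_+$. Fix policies $\pi_\pm$ attaining $\lambda_\pm$. Let $\Theta_+$ be the set of *slowest* optimal policies, those with $\lambda_\pi=\lambda_+$.

For the global clock, the modes of Lee (2026a) are $I-\alpha G_\pi$, with spectral radii $1-\alpha\lambda_\pi$. In particular, the negative-side rate $\rho_-^\star$ of that paper equals $1-\alpha\lambda_-$. For the local clock, every $\lambda_\pi$ equals $1-\gamma$.

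Two conditions are used where stated.

- **(I)** Every optimal policy induces an irreducible chain on $\mathcal S$.
- **(S)** $\lambda_-<\bar d_{\min}$.

Condition (S) says that no entry relaxes as slowly on its own as an optimal mode does. By (1), it always holds for the local clock, and it holds for the global clock when $(1-\gamma)d_{\max}<d_{\min}$. The weaker inequality $\lambda_+<\bar d_{\min}$ is automatic when $\lambda_+<\lambda_-$.

The next lemma is a form of the extremal eigenvector argument for product families (Blondel and Nesterov 2009; see also Lee 2026b).

**Lemma 2.** *Assume (I).*

*(a) If $\pi\in\Theta^*$ and $\lambda_\pi<\bar d_{\min}$, then $\lambda_\pi$ is simple and all other eigenvalues of $G_\pi$ have larger real part. It has right and left eigenvectors $v_\pi>0$ and $u_\pi\ge0$ with $u_\pi^\top v_\pi=1$ and $u_\pi^\top\bar DP>0$. We abbreviate $v_\pm=v_{\pi_\pm}$ and $u_\pm=u_{\pi_\pm}$.*

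*(b) If $\lambda_+<\bar d_{\min}$, then $G_\pi v_+\ge\lambda_+v_+$ for all $\pi\in\Theta^*$, with equality exactly for $\pi\in\Theta_+$. Moreover, $\Theta_+$ consists of the policies with values in $\Phi_+(s):=\operatorname{Arg\,max}_{a\in\Phi^*(s)}v_+(s,a)$.*

*(c) Under (S), $G_\pi v_-\le\lambda_-v_-$ for all $\pi\in\Theta^*$.*

*Proof.* See Appendix A.1. ∎

## 3 Stochastic Q-Learning and the Sign of the Error

### 3.1 A Switching Diffusion

Set
$$
B_\pi=\tfrac12I-cG_\pi,\qquad \theta_\pi=\tfrac12-c\lambda_\pi,\qquad\theta_\pm=\tfrac12-c\lambda_\pm,\qquad f(y)=\max_{\pi\in\Theta^*}B_\pi y.
$$
Since $f$ is Lipschitz, each initial point and each driver determine a unique solution of
$$
Y(t)=Y(0)+\int_0^tf(Y(\tau))\,d\tau+N(t). \tag{2}
$$
In logarithmic time, the rescaled error solves this equation with a nearly Brownian driver.

**Lemma 3.** *On an enlarged probability space there are random drivers $N,N^0,W$ and a solution $Y$ of (2) such that:*

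*(a) $Y(\log k)=\sqrt k\,e_k$, and $Y(t)-\sqrt k\,e_k\to0$ almost surely for $k=\lfloor \mathrm e^t\rfloor$;*

*(b) $W$ is a Brownian motion with covariance $\Sigma$, and $N\simeq N^0\simeq W$ almost surely;*

*(c) the increments of $N^0$ after time $\log k$ depend only on samples of index at least $k$.*

*Proof.* See Appendix B.1. ∎

### 3.2 Almost Sure Overestimation

Without noise, a negative error shrinks at least as fast as the fastest optimal mode, and a positive error shrinks no faster than the slowest. The main theorem concerns gains for which the noise scale $k^{-1/2}$ lies between the two.

**Theorem 4.** *Let $c_-\le c<c_+$, so that $c\lambda_+<1/2$.*

*(a) Almost surely,*
$$
\liminf_{k\to\infty}k^{c\lambda_+}\|e_k^+\|_\infty>0,\qquad \|e_k^-\|_\infty=O\bigl(k^{-1/2}\log^{n+1}k\bigr).
$$

*(b) Under (I), there is a random variable $Z\in(0,\infty)$ such that $k^{c\lambda_+}e_k\to Zv_+$ almost surely. In particular, $Q_k>Q^*$ for all large $k$.*

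*Proof.* See Appendix C.1. ∎

Part (a) needs neither (I) nor (S). It separates the two rates on almost every realized trajectory.

A nonempty window requires tied optimal actions, but the effect lasts for a long time when the ties are only approximate.

**Corollary 5.** *In the setting of Theorem 4(b), add to the reward at each pair a constant of absolute value at most $\delta$. For every $\varepsilon>0$ there are $K,\eta>0$, independent of $\delta$ and of these constants, with the following property. With probability at least $1-\varepsilon$, the error in the perturbed MDP is strictly positive for all $K\le k\le\eta\,\delta^{-1/(c\lambda_+)}$.*

*Proof.* Choose $K,z>0$ so that $e_k\ge zk^{-c\lambda_+}\mathbf 1$ for all $k\ge K$ with probability at least $1-\varepsilon$. With the same samples, the perturbation moves each of $Q_k$ and $Q^*$ by at most $\delta/(1-\gamma)$. So the new error is positive as long as $zk^{-c\lambda_+}>2\delta/(1-\gamma)$. ∎

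Since $1/(c\lambda_+)>2$, this period far exceeds the statistical time scale $\delta^{-2}$ of a gap of size $\delta$.

### 3.3 Gains Outside the Window

Below the window, errors of either sign can outlast the noise.

**Theorem 6.** *Assume (I) and (S), and let $c<c_-$. Almost surely there is a $Z\in(0,\infty)$ for which*
$$
\text{either}\quad k^{c\lambda_+}e_k\to Zv_+\quad\text{or}\quad k^{c\lambda_-}e_k\to-Zv_-.
$$
*Each alternative has positive probability.*

Thus, when $\lambda_+<\lambda_-$, the convergence exponent of Q-learning is a nonconstant random variable. For the classical local clock with $c=1$ and $\gamma>1/2$, the theorem gives the exact almost sure order $k^{-(1-\gamma)}$, with or without ties.

At the upper endpoint, the behavior depends on the number of slowest policies.

**Theorem 7.** *Assume (I) and $\lambda_+<\bar d_{\min}$.*

*(a) If $c=c_+$ and $|\Theta_+|\ge2$, there is a deterministic $\kappa>0$ such that*
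$$
\frac{\sqrt k}{\log k}\,e_k\to\kappa v_+\quad\text{almost surely}.
$$

*(b) If $c=c_+$ and $|\Theta_+|=1$, let $\varsigma^2=u_+^\top\Sigma u_+$ and let $\zeta$ be standard normal. Then, in distribution,*
$$
\sqrt{\frac k{\log k}}\,e_k\to
\begin{cases}\varsigma|\zeta|\,v_+,&|\Theta^*|\ge2,\\ \varsigma\zeta\, v_+,&|\Theta^*|=1.\end{cases}
$$

*(c) In the setting of (b), and for every $c>c_+$, the error almost surely visits each of the $2^n$ open orthants infinitely often.*

*Proof.* See Appendix C.3. ∎

The Gaussian case of (b) is the classical critical law (Zhang 2016) and is included for comparison. In the half-normal case, $\mathbb P(e_k>0)\to1$, although $e_k<0$ infinitely often.

Together, the three theorems answer the question of the introduction.

**Corollary 8.** *Under (I) and (S), for every $Q_0$,*
$$
\mathbb P(Q_k>Q^*\text{ for all large }k)\;
\begin{cases}
\in(0,1),&c<c_-,\\
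=1,&c_-\le c<c_+,\ \text{ or }\ c=c_+\text{ and }|\Theta_+|\ge2,\\
=0,&c>c_+,\ \text{ or }\ c=c_+\text{ and }|\Theta_+|=1.
\end{cases}
$$

Most of this does not depend on independent sampling.

**Proposition 9.** *Suppose that the samples come from one trajectory of a fixed behavior policy, and that $(i_k)$ is irreducible with stationary law $d$. Then Theorems 4 and 7 and the almost sure dichotomy of Theorem 6 remain valid.*

*Proof.* See Appendix B.2. ∎

## 4 Examples

Both examples have one state, two actions and fair $\pm1$ rewards. Hence $Q^*=0$, $\sigma_i=1$, and both actions are optimal.

**Example 10.** Use the global clock with $\gamma=0.9$ and $d=(0.9,0.1)$, the parameters of Lee (2026a). Then
$$
G_{\pi_-}=\begin{bmatrix}0.09&0\\-0.09&0.1\end{bmatrix},\qquad G_{\pi_+}=\begin{bmatrix}0.9&-0.81\\0&0.01\end{bmatrix}.
$$
We have $\lambda_-=0.09$ and $\lambda_+=0.01$, so (S) holds and the window is $[50/9,50)$. The eigenvectors are $v_-=(1,9)^\top$, $v_+=(81/89,1)^\top$ and $u_+=(0,1)^\top$.

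The gain $c=1/(1-\gamma)=10$ lies in the window. However pessimistic $Q_0$ is, $k^{0.1}Q_k$ converges almost surely to a positive multiple of $v_+$. At $c=50$, the vector $\sqrt{k/\log k}\,Q_k$ converges in distribution to $\sqrt{250}\,|\zeta|v_+$.

**Example 11.** Use the local clock with $c=k_0=1$, $\gamma=1/2$ and $d=(1/2,1/2)$. Theorem 7(a) applies with
$$
v_+=\mathbf 1,\qquad \Sigma=2I,\qquad f(y)=\tfrac12\bigl(\max\{y_1,y_2\}\mathbf 1-y\bigr).
$$
Let $X$ solve (2) with driver $W$. Appendix C.3 shows that $Y-X$ is bounded. The difference $X_1-X_2$ is an Ornstein–Uhlenbeck process with stationary variance $4$, and $(X_1+X_2)/2$ has drift $|X_1-X_2|/4$. The ergodic theorem gives $\kappa=1/\sqrt{2\pi}$. Hence, for both actions,
$$
Q_k(1,a)\sim\frac{\log k}{\sqrt{2\pi k}}\quad\text{almost surely}.
$$

## 5 Conclusion

Under harmonic steps, the gap between the fastest and slowest optimal modes becomes an interval of gains on which Q-learning eventually overestimates every value with probability one. Under (I) and (S), the eventual sign behavior is classified for every gain, including both endpoints. We have not classified gains below the window when (S) fails. For Markovian observations, we have not shown that both alternatives of Theorem 6 have positive probability.

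## Appendix A Deterministic Analysis

### A.1 Proof of Lemma 2

List the pairs $(s,\pi(s))$ first. Then $G_\pi$ is block lower triangular, and its second diagonal block is diagonal with entries $\bar d_i$. The first block is irreducible with nonpositive off-diagonal entries. It therefore has a simple eigenvalue $\hat\lambda_\pi\ge\lambda_\pi$ of strictly smallest real part, with positive left and right eigenvectors. If either $\lambda_\pi$ or $\hat\lambda_\pi$ is below $\bar d_{\min}$, the two are equal.

Extending the left eigenvector by zeros gives a left eigenvector $u_\pi$ of $G_\pi$ for $\hat\lambda_\pi$. Every state has a predecessor under $\pi$, so $u_\pi^\top\bar DP>0$. If $\lambda_\pi<\bar d_{\min}$, the right eigenvector extends to the other pairs by
$$
v_\pi(i)=\frac{\gamma\bar d_i\,(P\Pi^\pi v_\pi)(i)}{\bar d_i-\lambda_\pi}>0.
$$
This proves (a).

For such a $\pi$ and any $\pi'\in\Theta^*$, computing $u_{\pi'}^\top(G_\pi-G_{\pi'})v_\pi$ in two ways gives
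$$
(\lambda_\pi-\hat\lambda_{\pi'})\,u_{\pi'}^\top v_\pi=\gamma\,u_{\pi'}^\top\bar DP(\Pi^{\pi'}-\Pi^\pi)v_\pi. \tag{3}
$$
Take $\pi=\pi_+$. The left side is nonpositive, and it vanishes exactly when $\pi'\in\Theta_+$. If $\pi'$ has values in $\Phi_+$, the right side is nonnegative. Both sides then vanish, so $\pi_+$ also has values in $\Phi_+$.

Consequently $(\Pi^{\pi'}-\Pi^{\pi_+})v_+\le0$ for every $\pi'\in\Theta^*$. By (3), equality holds exactly for $\pi'\in\Theta_+$. Since $P$ has no zero column, (b) follows.

For (c), apply (3) with $\pi=\pi_-$ and a policy $\pi'$ that minimizes $v_-(s,\cdot)$ over $\Phi^*(s)$. The signs are reversed, and $\pi_-$ is also a minimizer. ∎

### A.2 Comparison of solutions

For $\pi\in\Theta^*$, the residual $R_\pi(y)=f(y)-B_\pi y$ equals $c\gamma\bar DPz$, where
$$
z(s)=\max_{a\in\Phi^*(s)}y(s,a)-y(s,\pi(s))\ge0.
$$
The matrices $\mathrm e^{tB_\pi}$ are nonnegative. Variation of constants therefore gives the continuous-time form of Lee's lower comparison:
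$$
Y(t)\ge \mathrm e^{(t-m)B_\pi}Y(m)+\int_m^t\mathrm e^{(t-\tau)B_\pi}\,dN(\tau),\qquad t\ge m. \tag{4}
$$

For the rest of this appendix, assume (I) and $\lambda_+<\bar d_{\min}$, and use the norm $\|y\|=\max_i|y_i|/v_+(i)$.

**Lemma 12.** *Let $Y,Y'$ solve (2) with drivers $N,N'$. Put $\Delta=Y'-Y$, and let $E$ be $N'-N$ minus any constant vector. There is a measurable $B(t)\in\operatorname{co}\{B_\pi:\pi\in\Theta^*\}$ such that $f(Y')-f(Y)=B(t)\Delta$. Hence $z=\Delta-E$ solves*
$$
\dot z=B(t)z+B(t)E. \tag{5}
$$
*The transition matrices $\Psi(t,\tau)$ of $B(\cdot)$ are nonnegative, and*
$$
\|\Delta(t)\|\le \mathrm e^{\theta_+t}\|\Delta(0)-E(0)\|+\|E(t)\|+C\int_0^t\mathrm e^{\theta_+(t-\tau)}\|E(\tau)\|\,d\tau. \tag{6}
$$
*Under (S), also $B(t)v_-\ge\theta_-v_-$ and $\Psi(t,\tau)v_-\ge \mathrm e^{\theta_-(t-\tau)}v_-$.*

*Proof.* In each state, the difference of the two maxima lies between the smallest and largest of the values $\Delta(s,a)$, $a\in\Phi^*(s)$. It is thus a convex combination of them, with weights that can be chosen measurably. This defines $B(t)$, as in Lee (2026b).

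The off-diagonal entries of $B(t)$ are nonnegative, so $\Psi\ge0$. Lemma 2(b) gives $B(t)v_+\le\theta_+v_+$. Hence $\Psi(t,\tau)v_+\le \mathrm e^{\theta_+(t-\tau)}v_+$, and variation of constants in (5) yields (6). The last assertion follows in the same way from Lemma 2(c). ∎

### A.3 Limits along an optimal mode

**Lemma 13.** *Let $\pi\in\Theta^*$ satisfy $\lambda_\pi<\bar d_{\min}$, and let $Y$ solve (2) from $y$. Suppose that $\theta_\pi>0$, or that $\theta_\pi=0$ and $N=0$. Then, entrywise,*
$$
\mathrm e^{-\theta_\pi t}Y(t)\to Z_\pi(y,N)\,v_\pi\quad\text{for some }Z_\pi(y,N)\in(-\infty,\infty].
$$
*The limit is finite if $\pi=\pi_+$.*

*Proof.* Drop the subscript $\pi$. By Lemma 2(a), the matrices $K(t)=\mathrm e^{t(B-\theta I)}$ are nonnegative and converge to $vu^\top$. Variation of constants gives
$$
\mathrm e^{-\theta t}Y(t)=K(t)y+\mathrm e^{-\theta t}N(t)+\int_0^tK(t-\tau)\mathrm e^{-\theta\tau}\bigl(BN(\tau)+R(Y(\tau))\bigr)d\tau.
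$$
By dominated convergence, the terms not involving $R$ tend to a finite multiple of $v$.

Since $u^\top\bar DP>0$, the form of the residual implies $\|R(x)\|\le Cu^\top R(x)$ for all $x$. Let
$$
J=\int_0^\infty \mathrm e^{-\theta\tau}u^\top R(Y(\tau))\,d\tau.
$$
If $J<\infty$, the residual term tends to $Jv$ by dominated convergence. If $J=\infty$, each of its entries tends to $+\infty$ by Fatou's lemma.

For $\pi=\pi_+$, comparing $Y$ with the zero solution in (6) shows that $\mathrm e^{-\theta_+t}Y(t)$ is bounded. ∎

### A.4 The critical flow

Let $\theta_+=0$, and write $u=u_+$ and $v=v_+$. Put $\bar f(y)=\max_{\pi\in\Theta_+}B_\pi y$. Lemma 2(b) has three consequences.

- The map $\bar f$ is invariant under translation along $v$.
- There is an $L$ such that $f(pv+z)=\bar f(z)$ whenever $p\ge L\|z\|$, because the maxima are then attained in $\Phi_+$.
- The zeros of $f$ on the line $\mathbb Rv$ form the set $\mathcal R=\mathbb Rv$ if $\Theta_+=\Theta^*$, and $\mathcal R=[0,\infty)v$ otherwise.

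Let $\varrho(y)$ be the distance from $y$ to $\mathcal R$. Since $|u^\top z|\le\|z\|$,
$$
\|y-(u^\top y)v\|\le2\varrho(y),\qquad f(y)=\bar f(y)\ \text{ if }\ u^\top y\ge(L+1)\varrho(y). \tag{7}
$$
When $\mathcal R$ is a ray, also $u^\top y\ge-\varrho(y)$. Let $\omega_N(t)$ be the largest oscillation of $N$ over subintervals of $[0,t]$ of length at most one.

**Lemma 14.** *There is an integer $T$ such that every solution of (2) satisfies*
$$
\varrho(Y(t+T))\le\tfrac12\varrho(Y(t))+C\sup_{0\le\tau\le T}\|N(t+\tau)-N(t)\|, \tag{8}
$$
$$
\varrho(Y(t))\le2^{1-t/T}\varrho(Y(0))+C\omega_N(t). \tag{9}
$$
*These bounds and (6) also hold for the drift $\bar f$, with $\varrho$ replaced by the distance $\bar\varrho$ to $\mathbb Rv$.*

*Proof.* Let $\phi_t$ be the flow of $f$. It is nonexpansive by (6). By Lemma 13, each orbit converges to a point of $\mathbb Rv$. That point is an equilibrium, so it lies in $\mathcal R$. The 1-Lipschitz functions $\varrho\circ\phi_t$ therefore tend to zero uniformly on bounded sets. Choose $T$ with $\varrho\circ\phi_T\le1/2$ on the ball of radius $L+1$.

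We claim that $\varrho(\phi_Ty)\le\varrho(y)/2$ for all $y$. By positive homogeneity, we may take $y=pv+z$ with $pv\in\mathcal R$ and $\|z\|=\varrho(y)=1$. If $\mathcal R$ is a line, translation invariance reduces the claim to $p=0$.

If $\mathcal R$ is a ray, only $p>L$ needs attention. For $p\ge L$, the path $\phi_t(pv+z)-pv$ stays in the unit ball. It therefore follows the flow of $\bar f$ and does not depend on $p$. Hence
$$
\phi_T(pv+z)=\phi_T(Lv+z)+(p-L)v.
$$
Adding an element of $\mathcal R$ does not increase $\varrho$, so the claim follows.

Comparing $Y$ with the flow through (6) gives (8). Iterating (8), and using (6) on the last incomplete interval, gives (9). For $\bar f$, repeat these arguments with $\Phi_+$ in place of $\Phi^*$. ∎

## Appendix B Stochastic Q-Learning

### B.1 Proof of Lemma 3

Let $h(x)=c\bar D\bigl(F(Q^*+x)-Q^*-x\bigr)$. This map is Lipschitz. Near the origin no suboptimal action is greedy, so there $h(x)=f(x)-x/2$. For $k\ge c$, the map $x\mapsto x+h(x)/k$ is monotone and satisfies
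$$
\|x+h(x)/k\|_\infty\le(1-q/k)\|x\|_\infty,\qquad q=c(1-\gamma)\bar d_{\min}.
$$
The errors are bounded by a deterministic constant, because $\alpha_k\le1$.

Put $\eta_k=\gamma(V_{Q_k}-V^*)(s'_k)-e_k(i_k)$, so that $|\eta_k|\le2\|e_k\|_\infty$. Put $a_k=k\alpha_k-c_{i_k}$. For $k\ge1$ we have $e_{k+1}=e_k+(h(e_k)+w_k)/k$, where
$$
w_k=c_{i_k}\xi_k\mathbf 1_{i_k}+a_k\xi_k\mathbf 1_{i_k}+a_k\eta_k\mathbf 1_{i_k}+\bigl(c_{i_k}\eta_k\mathbf 1_{i_k}-h(e_k)\bigr). \tag{10}
$$
The first, second and fourth terms are martingale differences. Let $S_k=\sum_{1\le j<k}w_j$, and let $S_k^0$ be the corresponding sum of the first terms.

We use the following consequence of martingale convergence and Kronecker's lemma.

**(M)** If martingale differences have predictable bounds that are almost surely $O(k^{-\beta})$, with $0\le\beta<1/2$, then their partial sums are almost surely $O(k^{1/2-\beta+\varepsilon})$ for every $\varepsilon>0$.

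In particular, $\nu_k(i)=d_ik+O(k^{1/2+\varepsilon})$. Thus $a_k=O(k^{-1/2+\varepsilon})$ for both clocks.

*Step 1: a polynomial rate.* Applying (M), and summing the third term of (10) absolutely, gives $S_k=O(k^{1/2+\varepsilon})$. Summation by parts gives
$$
U_k:=\sum_{j\ge k}w_j/j=O(k^{-1/2+\varepsilon}).
$$
The sequence $\tilde e_k=e_k+U_k$ satisfies
$$
\tilde e_{k+1}=\tilde e_k+h(\tilde e_k-U_k)/k. \tag{11}
$$
Hence $\|\tilde e_{k+1}\|_\infty\le(1-q/k)\|\tilde e_k\|_\infty+O(k^{-3/2+\varepsilon})$. It follows that $e_k=O(k^{-2\delta})$ for some $\delta\in(0,1/8)$. This step does not use $\sigma_i>0$.

*Step 2: Brownian approximation.* The second and fourth terms of (10) now have predictable bounds $O(k^{-2\delta})$, and the third term is $O(k^{-1/2-\delta})$. Therefore $S_k-S^0_k=O(k^{1/2-\delta})$.

By Einmahl (1989), the partial sums of bounded, centered, i.i.d. vectors can be coupled to a Brownian motion of the same covariance with almost sure error $O(k^{1/4})$. The increments of $S^0$ have covariance $\Sigma$. Let $\widetilde W$ be the Brownian motion coupled to $S^0$.

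*Step 3: change of time.* Interpolate $e$, $S$ and $S^0$ linearly between integers. Almost everywhere,
$$
e'(x)=\frac{h(e(x))+S'(x)}{x}+O(x^{-2}).
$$
Set $Y(t)=\mathrm e^{t/2}e(\mathrm e^t)$, and define $N$ by (2). Part (a) follows from $e_{k+1}-e_k=O(1/k)$.

Since $e(x)\to0$, eventually $h(e(x))=f(e(x))-e(x)/2$. Differentiating $Y$ then shows that
$$
N(t)=\int_1^{\mathrm e^t}x^{-1/2}dS(x)+\int_0^tO(\mathrm e^{-\tau/2})\,d\tau.
$$
Define $N^0$ and $W$ by the first integral, with $S$ replaced by $S^0$ and $\widetilde W$ respectively. Then $W$ is a Brownian motion with covariance $\Sigma$, and (c) holds. The three integrators differ by $O(x^{1/2-\delta})$, so integration by parts gives (b). ∎

### B.2 Proof of Proposition 9

We first extend Lemma 3. Condition on the earlier samples together with $i_k$. The first two terms of (10) remain martingale differences. The fourth is a martingale difference bounded by $C\|e_k\|_\infty$, plus
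$$
\sum_i\bigl(\mathbb I\{i_k=i\}-d_i\bigr)d_i^{-1}h_i(e_k)\mathbf 1_i.
$$
The Poisson equation of the finite chain expresses $\mathbb I\{i_k=i\}-d_i$ as a bounded martingale difference plus $\chi_i(i_k)-\chi_i(i_{k+1})$, for some function $\chi_i$. This gives the same estimate for $\nu_k(i)$ as before. Since $e_{k+1}-e_k=O(1/k)$, summation by parts shows that the terms involving $\chi_i$ contribute $O(\log k)$ to $S_k$. Hence Step 1 and the bound on $S-S^0$ are unchanged.

The outcomes at successive visits to the various pairs form independent i.i.d. sequences. Applying the strong approximation to each sequence gives independent standard Brownian motions $\beta_i$ with
$$
S^0_k(i)=c_i\sigma_i\beta_i(\nu_k(i))+O(k^{1/4})=c_i\sigma_i\beta_i(d_ik)+O(k^{1/4+\varepsilon}).
$$
This suffices for Step 3.

Beyond Lemma 3, the proofs of the stated conclusions use independence only in the second inequality of (15) below. In the Markov case, $Y(t_k)$ and $N_k^0$ are independent given $i_k$. Summing over the values of $i_k$ gives that inequality with an extra factor $n$, which does not affect the argument. ∎

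## Appendix C Proofs of the Main Theorems

Throughout, $Y,N,N^0,W$ are as in Lemma 3. At $t=\log k$ we have $\mathrm e^{-\theta_\pi t}Y(t)=k^{c\lambda_\pi}e_k$.

### C.1 Proof of Theorem 4

Here $\theta_-\le0<\theta_+$. Write $B_-=B_{\pi_-}$. The Jordan form gives $\|\mathrm e^{tB_-}\|_\infty\le C(1+t)^{n-1}$. So (4) with $m=0$ yields $\|Y(t)^-\|_\infty=O(t^{n+1})$, which is the bound on $e_k^-$.

Let $u\ge0$ be a left eigenvector of $B_{\pi_+}$ for $\theta_+$. Apply (4) with $\pi_+$ after time $m$, and with $\pi_-$ before it:
$$
\begin{aligned}
\liminf_{t\to\infty}\mathrm e^{-\theta_+(t-m)}u^\top Y(t)
&\ge u^\top Y(m)+\int_m^\infty \mathrm e^{-\theta_+(\tau-m)}u^\top dN(\tau)\\
&\ge g_m(0)^\top Y(0)+\int_0^\infty g_m^\top\,dN.
\end{aligned}\tag{12}
$$
Here $g_m(\tau)=\mathrm e^{(m-\tau)B_-^\top}u$ for $\tau\le m$, and $g_m(\tau)=\mathrm e^{-\theta_+(\tau-m)}u$ for $\tau\ge m$. It suffices to show that, almost surely, the last line of (12) is positive for some integer $m$.

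Let $\Gamma_m=\int_0^\infty g_m^\top dW$. This is a centered Gaussian variable with variance $\varsigma_m^2=\int_0^\infty g_m^\top\Sigma g_m\,d\tau$, which is bounded away from zero. We claim that for every $\delta>0$,
$$
\sup_{\tau\ge0}\mathrm e^{-\delta\tau}\|g_m(\tau)\|_\infty=o(\varsigma_m). \tag{13}
$$
By the Jordan form, $\|\mathrm e^{tB_-^\top}u\|_\infty$ is comparable to $(1+t)^j\mathrm e^{\theta t}$ for some $j\ge0$ and $\theta\le0$. If $\theta<0$, the left side of (13) tends to zero. If $\theta=0$, it is $O(m^j)$, while $\varsigma_m$ has order $m^{j+1/2}$. This proves the claim.

The function $g_m$ is continuous, and $\|g_m'\|_\infty\le C\|g_m\|_\infty$ pointwise away from $\tau=m$. Integration by parts and (13) therefore give
$$
\int_0^\infty g_m^\top\,d(N'-N'')=o(\varsigma_m)\quad\text{whenever }N'\simeq N''.
$$
It follows that the last line of (12) equals $\Gamma_m+o(\varsigma_m)$.

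It also follows that $\limsup_m\Gamma_m/\varsigma_m$ does not depend on the increments of $W$ over any bounded interval. Each $\Gamma_m/\varsigma_m$ is standard normal, so Fatou's lemma shows that this upper limit is at least $1$ with positive probability. By Kolmogorov's zero–one law, it is at least $1$ almost surely. This proves (a).

For (b), we have $\lambda_+<\lambda_-\le\bar d_{\min}$. Lemma 13 gives $k^{c\lambda_+}e_k\to Zv_+$ with $Z$ finite, and (a) forces $Z>0$. ∎

### C.2 Proof of Theorem 6

Now $\theta_+\ge\theta_->0$. Write $v=v_-$, $Z(y,\cdot)=Z_{\pi_-}(y,\cdot)$ and $Z_-=Z(Y(0),N)$.

If $Z_-<0$, the second alternative holds by Lemma 13. If $Z_->0$, then $u_+^\top Y(m)$ grows exponentially. The first inequality in (12) remains valid, and its integral is $O(m)$. Hence $Z_{\pi_+}(Y(0),N)\in(0,\infty)$, which is the first alternative. It remains to exclude $Z_-=0$ and to show that both signs occur.

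*Step 1: stability under changes of the driver.* There is a $C_1$ such that, for all drivers $N',N''$, all $y$ and all $\varepsilon>0$,
$$
\sup_t\|N'(t)-N''(t)\|\le\varepsilon/C_1\quad\Longrightarrow\quad Z(y+\varepsilon v,N')\ge Z(y,N''). \tag{14}
$$
Indeed, take $E=N'-N''$ in (5). Since $B(t)v\ge\theta_-v>0$, we have $B(t)(\varepsilon v+E)\ge0$ when $C_1$ is large. The constant $\varepsilon v$ is then a subsolution of (5), so $\Delta-E\ge\varepsilon v$ at all times. This implies (14).

For $\varepsilon\ge0$, define the set of nearly critical drivers
$$
\mathcal B_\varepsilon(y)=\{N':Z(y-\varepsilon v,N')\le0\le Z(y+\varepsilon v,N')\}.
$$
By (14), any driver within $\varepsilon/C_1$ of a member of $\mathcal B_{\varepsilon'}(y)$ belongs to $\mathcal B_{\varepsilon'+\varepsilon}(y)$.

*Step 2: Brownian drivers are rarely critical.* We show that $\sup_y\mathbb P(W\in\mathcal B_\varepsilon(y))\le C\varepsilon$. Decompose $W=W^\circ+\zeta\psi$, where
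$$
\psi(t)=\min\{t,1\}v,\qquad \zeta=\frac{v^\top\Sigma^{-1}W(1)}{v^\top\Sigma^{-1}v}.
$$
A covariance computation shows that the nondegenerate Gaussian variable $\zeta$ is independent of $W^\circ$.

Fix $W^\circ$ and numbers $x<x'$. Compare the solution from $y-\varepsilon v$ driven by $W^\circ+x'\psi$ with the solution from $y+\varepsilon v$ driven by $W^\circ+x\psi$. By Lemma 12, their difference satisfies
$$
\Delta(1)=-2\varepsilon\Psi(1,0)v+(x'-x)\int_0^1\Psi(1,\tau)v\,d\tau\ge(x'-x-C\varepsilon)v.
$$
If $x'-x>C\varepsilon$, then $\Delta(t)\ge \mathrm e^{\theta_-(t-1)}(x'-x-C\varepsilon)v$ for $t\ge1$. In that case $Z(y+\varepsilon v,W^\circ+x\psi)\ge0$ implies $Z(y-\varepsilon v,W^\circ+x'\psi)>0$.

So the values $x$ with $W^\circ+x\psi\in\mathcal B_\varepsilon(y)$ lie in an interval of length $C\varepsilon$. The claim follows because $\zeta$ has a bounded density.

*Step 3: $Z_-\ne0$ almost surely.* Put $t_k=\log k$ and $N_k(t)=N(t_k+t)-N(t_k)$, and define $N_k^0$ and $W_k$ likewise. The uniform distances between these three drivers tend to zero almost surely. If $Z_-=0$, then $N_k\in\mathcal B_0(Y(t_k))$ for every $k$. Moreover, $N^0_k$ is independent of $Y(t_k)$. Hence, as $k\to\infty$,
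$$
\begin{aligned}
\mathbb P(Z_-=0)&\le\mathbb P\bigl(N_k^0\in\mathcal B_\varepsilon(Y(t_k))\bigr)+o(1)\\
&\le\sup_y\mathbb P\bigl(N_k^0\in\mathcal B_\varepsilon(y)\bigr)+o(1)\\
&\le\sup_y\mathbb P\bigl(W_k\in\mathcal B_{2\varepsilon}(y)\bigr)+o(1)\le C\varepsilon+o(1).
\end{aligned}\tag{15}
$$
Letting $\varepsilon\downarrow0$ proves the dichotomy.

*Step 4: both signs occur.* Let $\mathbb P_m$ be the law under which each outcome before time $m$ is drawn, given its pair, conditionally on $\xi_k<0$. All other sampling is unchanged. This law is well defined because $\sigma_i>0$, and it is absolutely continuous with respect to $\mathbb P$.

Before time $m$, the algorithm runs on a modified MDP whose Bellman operator satisfies $\tilde F(Q^*)<Q^*$. By monotonicity, its fixed point lies strictly below $Q^*$. Step 1 of Appendix B.1 therefore gives an $\varepsilon_0>0$ with $\mathbb P_m(e_m\le-\varepsilon_0\mathbf 1)\to1$.

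Fix $\beta\in(c\lambda_-,1/2)$. From time $m$ on, the first and fourth terms of (10) are uniformly bounded martingale differences. The other two are bounded by $C|a_k|$, and the law of the sequence $(a_k)$ does not depend on $m$. Azuma's inequality and a union bound give
$$
\mathbb P_m\bigl(\|U_k\|_\infty\le k^{-\beta}\text{ for all }k\ge m\bigr)\to1.
$$

Choose $K$ large and then $m$ large. On the intersection of these two events, we claim that $\tilde e_k\le-Kk^{-\beta}v$ for all $k\ge m$. This holds at $k=m$. Lemma 2(c) gives $h(-xv)=c\lambda_-xv$ for small $x>0$. So (11) and monotonicity give the induction step
$$
\tilde e_{k+1}\le-\Bigl[Kk^{-\beta}\Bigl(1-\frac{c\lambda_-}k\Bigr)-Ck^{-1-\beta}\Bigr]v\le-K(k+1)^{-\beta}v,
$$
provided that $K(\beta-c\lambda_-)>C$ and $m$ is large.

If also $Kv>\mathbf 1$, then $e_k<0$ for all $k\ge m$. This event has positive probability under $\mathbb P_m$, and hence under $\mathbb P$.

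For the positive sign, condition on $\xi_k>0$ and use the lower barrier $Kk^{-\beta}v_+$. The same induction applies, since $h(xv_+)=-c\lambda_+xv_+$ for small $x>0$ and $c\lambda_+<\beta$. ∎

### C.3 Proof of Theorem 7

Write $u=u_+$ and $v=v_+$. Let $X$ solve (2) from $0$ with driver $W$. Since $\theta_+\le0$ and $N\simeq W$, inequality (6) shows that
$$
\sup_t\|Y(t)-X(t)\|<\infty\quad\text{almost surely}. \tag{16}
$$
The Gaussian tail bound $\mathbb P(\omega_W(t)>x)\le C(1+t)\mathrm e^{-x^2/C}$ implies that $\omega_W(t)$ and $\omega_N(t)$ are $O(\sqrt{\log t})$. When $c=c_+$, (9) therefore gives
$$
\varrho^*(t):=\max_{\tau\le t}\varrho(Y(\tau))=O(\sqrt{\log t}). \tag{17}
$$

**Part (a).** Let $\bar X^{l}$ be the solution with drift $\bar f$, driven by the increments of $W$ and started from $0$ at the integer time $l$. Write $\bar X=\bar X^0$ and $M_{l,m}=\max_i\bar X^l_i(m)/v_i$.

These dynamics preserve order and commute with translation along $v$. Hence $M_{0,m}\le M_{0,l}+M_{l,m}$. The array is integrable, stationary and ergodic. By the subadditive ergodic theorem (Kingman 1968),
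$$
M_{0,m}/m\to\kappa:=\inf_{m\ge1}\mathbb EM_{0,m}/m\quad\text{almost surely}.
$$

To see that $\kappa>0$, set
$$
H(x)=\mathbb E_x\int_0^1u^\top\bar f(\bar X(t))\,dt,
$$
where the subscript gives the starting point. Since $u^\top B_{\pi_+}=0$, the function $u^\top\bar f$ is nonnegative. Since $u^\top\bar DP>0$, it is positive whenever $y(s,a)>y(s,\pi_+(s))$ for some $s$ and some $a\in\Phi_+(s)$. Such $y$ form a nonempty open set, because $|\Theta_+|\ge2$.

Wiener measure has full support, so $H>0$ everywhere. The function $H$ is also continuous and invariant under translation along $v$. It is therefore bounded away from zero on each set $\{\bar\varrho\le K\}$.

By (8) and (6), $\sup_l\mathbb E\bar\varrho(\bar X(l))<\infty$. Markov's inequality then gives $\inf_l\mathbb EH(\bar X(l))>0$. Finally,
$$
\mathbb EM_{0,m}\ge\mathbb E\,u^\top\bar X(m)=\sum_{l<m}\mathbb EH(\bar X(l)),
$$
so $\kappa>0$.

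By (9), $\bar\varrho(\bar X(t))=O(\sqrt{\log t})$. Since $\|\bar f\|\le C\bar\varrho$, the oscillation of $\bar X$ between consecutive integers has the same order. Thus $\bar X(t)/t\to\kappa v$.

Now $f\ge\bar f$ implies $X\ge\bar X$, so (16) gives $u^\top Y(t)\ge\kappa t-o(t)$. By (7) and (17), $f(Y(t))=\bar f(Y(t))$ for all large $t$. Hence $Y$ solves the equation with drift $\bar f$ and a driver $N'\simeq W$. By (6), $Y-\bar X$ is bounded, and $Y(t)/t\to\kappa v$.

**Part (b).** Here $\bar f(y)=B_{\pi_+}y$. The process $p=u^\top Y$ satisfies
$$
p(t)=p(0)+u^\top N(t)+A(t),\qquad A(t)=\int_0^tu^\top f(Y(\tau))\,d\tau. \tag{18}
$$
The function $A$ is nondecreasing. By (7), it is constant while $p\ge(L+1)\varrho(Y)$. Let $w=u^\top W$, a Brownian motion of variance $\varsigma^2$ per unit time. The difference $u^\top N-w$ is bounded.

If $|\Theta^*|=1$, then $A=0$ and $p=w+O(1)$.

Otherwise $\mathcal R$ is a ray, so $p\ge-\varrho^*(t)$ on $[0,t]$. Apply (18) between a minimizer of $w$ on $[0,t]$ and time $t$. This gives
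$$
p(t)\ge w(t)-\min_{[0,t]}w-\varrho^*(t)-O(1).
$$
Next, let $\tau$ be the last time in $[0,t]$ at which $p(\tau)\le(L+1)\varrho^*(t)$, with $\tau=0$ if there is none. Then $A$ is constant on $[\tau,t]$, so
$$
p(t)\le w(t)-\min_{[0,t]}w+(L+1)\varrho^*(t)+O(1).
$$
By the reflection principle, $w(t)-\min_{[0,t]}w$ has the law of $\varsigma\sqrt t\,|\zeta|$.

In both cases, (7) and (17) give $Y(t)=p(t)v+O(\sqrt{\log t})$. Dividing by $\sqrt t$ proves (b).

**Part (c).** We first find a ball that the diffusion $X$ hits with probability at least $1/2$ from every starting point $x$.

If $c>c_+$, applying (6) on unit intervals gives $\mathbb E_x\|X(m)\|\le \mathrm e^{\theta_+m}\|x\|+C$ with $\theta_+<0$. Markov's inequality provides the ball.

In the setting of (b), let $\|x\|\le b$ with $b$ large. Outside an event of probability $o(1/b)$, we have $\omega_W(b^6)\le\log b$. Then (6), applied on unit intervals, gives $\|X(b)\|\le Cb\log b$. Also, (9) gives $\varrho(X)\le C\log b$ on $[b,b^6]$.

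Suppose in addition that $\|X\|>b/2$ throughout $[b,b^6]$. By (7), $|u^\top X|\ge b/4$ there. If $\mathcal R$ is a ray, then $u^\top X\ge-\varrho(X)$ forces $u^\top X\ge b/4$. In either case, the drift of $u^\top X$ vanishes on this interval.

Since $u^\top X$ never reaches zero, the Brownian motion $w(\cdot)-w(b)$ must then avoid one of the two levels $\pm Cb\log b$ for a time $b^6-b$. This has probability $O(b^{-2}\log b)$.

So there is a $b_0\ge2$ with the following property: for $b\ge b_0$, the process passes from the ball of radius $b$ to the ball of radius $b/2$ with probability at least $1-1/b$. Apply the strong Markov property along the radii $2^jb_0$, $j\ge1$. The failure probabilities sum to at most $1/2$, so the ball of radius $b_0$ has the required property.

Let $O$ be a nonempty open set. From any $x$, some driver leads into $O$ at time one. By (6) and the full support of Wiener measure, $x\mapsto\mathbb P_x(X(1)\in O)$ is positive and lower semicontinuous. It is therefore bounded away from zero on the ball.

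Hence $X$ hits $O$ with probability bounded away from zero, uniformly in the starting point. By Lévy's zero–one law, $X$ almost surely visits $O$ at arbitrarily large times. Apply this to the countably many sets
$$
\{x:\epsilon_ix_i>K\text{ for all }i\},\qquad \epsilon\in\{-1,1\}^n,\quad K\in\mathbb N.
$$
Then (16) and Lemma 3(a) show that $e_k$ takes every sign pattern infinitely often. ∎
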